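# Short-lived High-volume Bandits with Random Expiry and Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the short-lived high-volume bandit problem of Jia et al. (2023), $k$ arms arrive and $n$ plays are made in each round. Every arm expires at the same age $w$, and every reward is seen at once. We ask what takes the place of $w$ when arms expire at random, without notice, and rewards are reported after random delays. For every lifetime law of finite mean and every delay law, we answer with one explicit formula, a minimum over rollout schedules. For Gaussian rewards it gives the optimal loss up to a factor $O(\log\log K)$ and an additive $O(1/K)$, where $K$ is the mean number of available arms. The additive term can be dropped when the mean lifetime is bounded. The formula yields rates that no fixed lifetime produces. Let $k=n^\rho$ with $\rho>1/2$. With immediate feedback, memoryless lifetimes of rate $\lambda$ give $n^{-1/2}(\log n)^{1/4}\exp\sqrt{(\lambda/2)\log n}$, and announcing the expiry dates removes the exponential factor. Heavy-tailed lifetimes give a loss polynomially below $n^{-1/2}$.

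## 1. Introduction

A content platform must find out whether an item is good while the item is still worth showing. Two clocks limit it: the time until the item expires, and the time until users respond. Jia et al. (2023) combine both into one integer in their *Short-lived High-volume Bandits* (SLHVB) problem. An item lasts for $w$ feedback cycles, and with $k=n^\rho$ arrivals per round their policy has loss $\tilde O(n^{-\min\{\rho,\,w/(2w+2)\}})$.

Neither clock is deterministic on the platform they study. They report that about 70% of its content cards are obsolete within two days, and the lifetimes in their data vary. Cards are also stored on users' devices and viewed later. It is then unclear what $w$ should be. The ratio of mean lifetime to mean delay is a natural guess, but it gives the wrong exponent.

We keep the Bayesian multiple-play model and add two elements.

- **Random Expiry:** Lifetimes are drawn from a known law. The learner discovers an arm's lifetime only when the arm disappears.
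- **Delayed Feedback:** Each reward is reported after an independent delay with a known law. Some reports may never arrive.

### 1.1. Our Contributions

1. **A Formula for the Optimal Loss.** We define a quantity $\Phi$ from $n$, $k$ and the two laws (Definition 1), and show that it characterizes the optimal loss (Theorem 3). The constants depend only on the prior, so the laws may vary arbitrarily with $n$.

   (a) **A Rollout Policy.** The upper bound comes from a staged rollout. The factor by which it raises an arm's sample size is inversely proportional to the probability of having survived to the current age.

   (b) **Near-Optimality.** The lower bound covers all adaptive policies. It derives a renewal inequality for the information collected on one arm. The terms in the expansion of this inequality are the rollout schedules.

2. **New Rates.** For $\rho>1/2$ and immediate feedback, the optimal loss is as follows, up to a factor $O(\log\log n)$.

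| Lifetime $W$ | Optimal loss |
|---|---|
| Largest possible value $w$ | $n^{-w/(2w+2)}$ |
| $\mathbb P[W\ge j]=e^{-\lambda j}$ | $n^{-1/2}(\log n)^{1/4}\exp\sqrt{(\lambda/2)\log n}$ |
| $\mathbb P[W\ge j]\asymp j^{-\alpha}$, $\alpha>1$ | $n^{-\frac12-\frac{\rho-1/2}{2\alpha-1}}(\log n)^{\frac{\alpha-1}{2\alpha-1}}$ |

3. **The Role of Delay.** When rounds are short, the rate is governed by how often users respond very quickly. The mean delay plays no part in it (Corollary 4).

## 2. Literature Review

### 2.1. Multi-armed Bandits

**Short-lived Arms in High Volume.** The closest work is Jia et al. (2023), which builds on batched elimination (Perchet et al. 2016, Gao et al. 2019). Both it and its journal version give the upper bound above and a lower bound of $\Omega(n^{-\min\{\rho,1/2\}})$. We take three ideas from their policy: subsample the arrivals, run the phases of different cohorts side by side, and count survivors using the prior density. Testing arms against the known top of the prior comes from infinite-armed bandits (Berry et al. 1997, Bonald and Proutière 2013).

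**Mortality of Arms.** Chakrabarti et al. (2008) introduced stochastic lifetimes, and Tracà et al. (2019) use known or estimated expiry dates to limit exploration. Both make one play per round, so feedback cycles are no scarcer than plays. Agarwal et al. (2009) design Bayesian schemes for short-lived content served in batches.

**Delayed Feedback.** For a fixed set of arms, delay adds a term to the regret (Joulani et al. 2013). Lancewicki et al. (2021) trade waiting for the $q$-quantile of the delay against oversampling by $1/q$; see also Schlisselberg et al. (2026). This trade-off occurs in each of our phases. Expiry couples the phases, so that delay can change the exponent of the loss.

**Lower Bound Techniques.** Our reduction to one arm is in the spirit of Whittle (1988), and integrating a change of measure over the prior goes back to Lai (1987).

### 2.2. Online Controlled Experiments

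Xu et al. (2018) and Li et al. (2023) choose ramp-up schedules for a single treatment under risk constraints. In our problem many expiring treatments compete for traffic, and the schedule is determined by the loss objective.

## 3. Formulation

In each round $t=1,2,\dots$, a set of $k\ge2$ arms arrives. Arm $a$ has a mean reward $\mu_a$ and a lifetime $W_a\in\{0,1,\dots\}$, and is available at ages $0,\dots,W_a$. The learner sees which arms are available and selects a multiset of $n\ge4$ of them.

Each play has a delay $\Delta\in\{1,2,\dots\}\cup\{\infty\}$. A play made in round $t$ produces a *report* at the start of round $t+\Delta$, which identifies the play and reveals its reward. Means, lifetimes and delays form three independent i.i.d. families. Given these, rewards are independent, with a law that depends only on the arm's mean. **The upper bound holds for all 1-subgaussian rewards. The lower bound is for $N(\mu_a,1)$ rewards.** The original SLHVB problem is the case $W\equiv w$, $\Delta\equiv1$.

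**Assumption 1 (Bounded Density).** The prior of $\mu_a$ is supported on $[0,1]$, where its density lies between constants $0<C_1\le C_2$.

We assume $\mathbb EW<\infty$ and write
$$S(j)=\mathbb P[W\ge j],\qquad R(j)=\sum_{i\ge j}S(i),\qquad F(j)=\mathbb P[\Delta\le j],$$
$$K=kR(0),\qquad \Lambda=\log\log(K+16).$$
In steady state, $kR(j)$ is the mean number of available arms of age at least $j$. The symbols $c,C$ denote positive constants that depend only on $C_1,C_2$ and may change between lines.

Let $\pi_t(a)$ be the number of plays of $a$ in round $t$, and let $\mu_t^*$ be the best available mean. Call $x_a=1-\mu_a$ the *deficit* of $a$. The *loss* and the *shortfall* of a policy are
$$\mathrm{Loss}(\pi)=\limsup_{T\to\infty}\frac1{nT}\,\mathbb E\sum_{t\le T}\sum_a\pi_t(a)(\mu^*_t-\mu_a),$$
$$\mathrm{Short}(\pi)=\limsup_{T\to\infty}\frac1{nT}\,\mathbb E\sum_{t\le T}\sum_a\pi_t(a)\,x_a .$$
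We average over the prior before taking the limit, as the proofs of Jia et al. do. The two objectives differ by a term that does not depend on the policy.

**Proposition 1 (Shortfall-to-Loss Conversion).** Every policy satisfies
$$\max\Big\{\mathrm{Short}(\pi)-\frac1{C_1K},\ \frac{c\,\mathrm{Short}(\pi)}{R(0)}\Big\}\le\mathrm{Loss}(\pi)\le\mathrm{Short}(\pi).$$

All proofs are in the E-Companion.

## 4. Upper Bounds

We first define $\Phi$, and then turn its minimizer into a policy.

### 4.1. Rollout Schedules

**Definition 1 (Schedule and Rollout Value).** A *schedule* is a list of ages $\mathbf t=(t_0<\dots<t_\ell)$ with $\ell\ge0$, $S(t_\ell)>0$ and $F(t_{i+1}-t_i)>0$ for all $i<\ell$. Define
$$\Psi(\mathbf t)=\Bigg(\prod_{i=0}^{\ell-1}\frac{\ell\,S(t_i)}{n\,R(t_\ell)\,F(t_{i+1}-t_i)}\Bigg)^{\frac1{2\ell+2}},\qquad \Phi=\min_{\mathbf t}\ \max\Big\{\frac1{kR(t_\ell)},\ \Psi(\mathbf t)\Big\}.$$

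The empty product is $1$, so $1/K\le\Phi\le1$. Only the finitely many schedules with $kR(t_\ell)\ge1$ matter. For each $\ell$ and $t_\ell$, minimizing $\Psi$ is a shortest-path problem.

An informal calculation explains the formula. Suppose we aim for loss $\varepsilon$, test at ages $t_0,\dots,t_{\ell-1}$, and exploit from age $t_\ell$ on. About one arm in $1/\varepsilon$ is good enough to exploit. We must therefore admit $1/(\varepsilon R(t_\ell))$ arms per round, and this number cannot exceed $k$.

If the arms entering phase $i$ have deficit about $y$, they form a fraction $yS(t_i)$ of those admitted, and each play costs $y$. A budget of $\varepsilon n/\ell$ per round then buys $r_i/y^2$ timely reports per arm, where
$$r_i=\frac{\varepsilon^2nR(t_\ell)F(t_{i+1}-t_i)}{\ell S(t_i)}.$$
So phase $i$ multiplies the precision $1/y^2$ by $r_i$. Reaching precision $\varepsilon^{-2}$ requires $\prod_ir_i\ge\varepsilon^{-2}$, that is, $\varepsilon\ge\Psi(\mathbf t)$.

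### 4.2. The Survival-Weighted Grid

Let $\varepsilon=C_0\sqrt\Lambda\,\Phi$ for an absolute constant $C_0\ge2$. If $\varepsilon\ge1/2$, every policy has shortfall at most $2\varepsilon$, so we assume $\varepsilon<1/2$. Fix a schedule attaining $\Phi$. Write $R_*=R(t_\ell)$, $F_i=F(t_{i+1}-t_i)$, and
$$H=\lceil\log_2(1/\varepsilon)\rceil,\qquad m_h=4^h\lceil128\log(2H)\rceil.$$
For $1\le h\le H$, an arm *passes test $h$* if its first $m_h$ exploration reports average at least $1-2^{-h}$.

**Definition 2 (Survival-Weighted Grid).** Let $h_0=0$, and for $i<\ell$ let
$$r_i=\frac{\Phi^2nR_*F_i}{\ell S(t_i)},\qquad h_{i+1}=\min\big\{H,\ h_i+\max\{0,\lceil\log_4r_i\rceil\}\big\}.$$
Phase $i$ is *active* if $h_{i+1}>h_i$. For an active phase, let
$$M_i=\lceil8m_{h_{i+1}}/F_i\rceil,\qquad \delta_i=\big\lceil M_i/\lfloor n/4\rfloor\big\rceil-1.$$
Otherwise let $M_i=\delta_i=0$. Put $s_i=t_i+\sum_{j<i}\delta_j$. The $M_i$ plays of phase $i$ are split into fixed *installments* of size at most $n/4$, due at ages $s_i,\dots,s_i+\delta_i$.

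Installments are needed because a batch may not fit in one round. The extra time they take costs little.

**Lemma 1 (Feasibility of the Grid).** For a suitable $C_0$, we have $h_\ell=H$, $R(s_\ell)\ge R_*/2$, and
$$M_i\le\frac{4^{h_i}\varepsilon^2nR_*}{16\,\ell\,S(t_i)}\qquad\text{for all } i<\ell.\tag{1}$$

### 4.3. Loss of the Rollout Policy

**Algorithm 1 (Survival-Weighted Rollout).** Every arm starts with *rank* 0. Each round has four steps.

1. **Admit.** Each new arm enters the rollout independently with probability $1/(\varepsilon kR_*)$, which is at most 1.
2. **Review.** For each active phase $i$, consider each available rollout arm of age $s_{i+1}$. If it has fewer than $m_{h_{i+1}}$ exploration reports, remove it from the rollout. Otherwise run tests $h_i+1,\dots,h_{i+1}$ in order, adding one to its rank for each pass. At the first failure, stop and remove it. Removed arms keep their rank.
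3. **Explore.** Each available rollout arm requests the installment due at its age. Grant a phase-$i$ request if the requests of phases $0,\dots,i$ total at most $n$. Refused installments are forfeited.
4. **Exploit.** Give the remaining plays to an available arm of highest rank, breaking ties by a fixed order. Ignore the reports of these plays.

**Theorem 1 (Loss of the Rollout Policy).** Under Assumption 1, Algorithm 1 satisfies
$$\mathrm{Loss}(\pi)\le\mathrm{Short}(\pi)\le C\sqrt\Lambda\,\Phi.$$

Only a constant number of fully tested arms are available on average, so there may be none in a constant fraction of the rounds. The intermediate ranks supply a fallback. The priority in Step 3 prevents large late batches from crowding out the early tests on which that fallback relies.

## 5. Lower Bounds

**Theorem 2 (Lower Bound).** Under Assumption 1 with Gaussian rewards, every policy satisfies $\mathrm{Short}(\pi)\ge c\,\Phi/\Lambda$.

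The proof follows one nearly optimal arm. Let $Q_s$ measure the information on it at age $s$. A policy that plays this arm must also play the worse arms that it cannot yet tell apart from it. This lets us charge $S(s)/Q_s$ for a play at age $s$. Writing the number of plays at age $i$ as $b_iQ_i$, we expect
$$Q_s\lesssim1+\sum_{i<s}b_iQ_iF(s-i),$$
with a budget on $\sum_iS(i)b_i$. Expanding this recursion gives a sum over schedules.

The difficulty is that a policy may try many arms and continue only with those whose reports were unusually fast or favorable. We therefore bound the probability of such luck *relative to* the probability that the arm is exploited.

Combining Theorems 1 and 2 with Proposition 1 gives our main result.

**Theorem 3 (Optimal Loss).** Under Assumption 1 with Gaussian rewards, $\mathrm{Loss}^*=\inf_\pi\mathrm{Loss}(\pi)$ satisfies
$$\max\Big\{\frac{c\,\Phi}{\Lambda}-\frac1{C_1K},\ \frac{c\,\Phi}{\Lambda\,(1+\mathbb EW)}\Big\}\le\mathrm{Loss}^*\le C\sqrt\Lambda\,\Phi .$$

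## 6. The Optimal Loss under Specific Laws

In Corollaries 1–3 the two laws are fixed, $k=\lceil n^\rho\rceil$, and $n\to\infty$. We assume that the shortest possible delay $d=\min\{j:F(j)>0\}$ is finite. Implied constants may depend on the laws and on $\rho$. By Theorem 3, $\mathrm{Loss}^*$ equals $\Phi$ up to a factor $O(\log\log n)$.

**Corollary 1 (Bounded Lifetimes).** If the largest possible lifetime is $\bar w$, then
$$\Phi\asymp n^{-\min\{\rho,\,w/(2w+2)\}},\qquad w=\lfloor\bar w/d\rfloor.$$

Thus the effective $w$ is the longest lifetime divided by the shortest delay. As a special case, the exponent of Jia et al. is optimal for Gaussian rewards.

**Corollary 2 (Memoryless Lifetimes).** If $S(j)=e^{-\lambda j}$ and $\rho>1/2$, then
$$\Phi\asymp n^{-1/2}(\log n)^{1/4}\exp\sqrt{\tfrac12\lambda d\log n}.$$
If instead each lifetime is announced on arrival, loss $O(\sqrt{(\log\log n)/n})$ is achievable.

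Unannounced expiry therefore costs more than any power of $\log n$. Even so, the loss is polynomially smaller than under any fixed lifetime. The rate is attained with about $\sqrt{2\log n/(\lambda d)}$ phases. The rollout accelerates, with each multiplier $r_i$ equal to $e^{\lambda d}$ times the previous one.

**Corollary 3 (Heavy-tailed Lifetimes).** If $S(j)\asymp(1+j)^{-\alpha}$ with $\alpha>1$, and $\rho>1/2$, then
$$\Phi\asymp\Big(\frac1k\Big(\frac{\log n}n\Big)^{\alpha-1}\Big)^{\frac1{2\alpha-1}}.$$

With a fixed lifetime, arrivals beyond $\sqrt n$ per round do not improve the exponent. Here they always do. The policy ignores each arm until age about $(k^2\log n/n)^{1/(2\alpha-1)}$, because the arms that last that long are likely to last much longer.

Our last result concerns short rounds. Let every item live for one unit of clock time, divided into $w$ rounds, so that $W\equiv w$. Let $\nu=nw$ be the traffic per unit time. Let $F(j)=F_0(j/w)$ for a fixed delay distribution $F_0$.

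**Corollary 4 (Short Rounds).** Suppose $\nu\to\infty$, $\log^2\nu\le w\le\nu/4$, and $K=\nu^{\rho+o(1)}$ with $\rho>1/2$.

(i) If $F_0(y)\asymp y^\gamma$ on $(0,1]$ with $\gamma\ge0$, then $\Phi\asymp\sqrt{(\log\nu)^{1+\gamma}/\nu}$.

(ii) If $\log(1/F_0(y))\sim\theta/y$ as $y\to0$ with $\theta>0$, then $\Phi=\nu^{-1/2}\exp\big((1+o(1))\sqrt{\theta\log\nu}\big)$.

In both cases, $\mathrm{Loss}^*$ equals $\Phi$ up to a factor $O(\log\log\nu)$.

Exponential delays of any fixed mean fall under (i), with rate $\log\nu/\sqrt\nu$. Inverse Gaussian delays fall under (ii).

## 7. Conclusion and Future Directions

When expiry and feedback are random, the optimal loss is determined by a minimum over rollout schedules, and a schedule fixed in advance is nearly optimal. Three questions remain.

1. **Remaining gaps.** Our bounds on the shortfall differ by a factor $O(\Lambda^{3/2})$. When $\mathbb EW\to\infty$ and $\Phi=O(\Lambda/K)$, the loss may be much smaller than the shortfall, and we do not determine it.
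2. **Other rewards.** The lower bound does not cover Bernoulli rewards, whose variance vanishes at the top of the prior.
3. **Informative clocks.** If better items live longer or draw faster responses, the clocks themselves carry information. Our independence assumption excludes this.

---

# E-Companion

## EC.1. Proof of Proposition 1: Shortfall-to-Loss Conversion

By independence,
$$\mathbb E[1-\mu_t^*]=\int_0^1\prod_{j<t}\big(1-S(j)\,\mathbb P[x\le y]\big)^k\,dy .$$
This decreases in $t$ to a limit $g\le\int_0^\infty e^{-C_1Ky}dy=1/(C_1K)$. Hence $\mathrm{Loss}(\pi)=\mathrm{Short}(\pi)-g$.

It remains to show that $\mathrm{Loss}(\pi)\ge c/(KR(0))$, since then $g\le CR(0)\,\mathrm{Loss}(\pi)$. We adapt the first lower bound of Jia et al. Fix a round and let $y=1/(2C_2K)$. With probability at least $1/2$, no available arm of positive age has deficit below $y$.

Condition on this event, on the older arms' means, and on the policy's decision. The new arms' deficits are still i.i.d. from the prior. As $k\ge2$, a play of a new arm loses at least $c$ in expectation. A play of an older arm loses at least
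$$\frac y2\big(1-e^{-C_1ky/2}\big)\ge cky^2\ge\frac{c}{KR(0)}.\qquad∎$$

## EC.2. Proof of Theorem 1: The Upper Bound

### EC.2.1. Proof of Lemma 1

We have $2^H\le2/\varepsilon\le1/\Phi\le K$, so $m_h\le C\Lambda4^h$ with an absolute constant $C$. Since $\Psi(\mathbf t)\le\Phi$,
$$\prod_ir_i=\Phi^{2\ell}\,\Psi(\mathbf t)^{-2\ell-2}\ge\Phi^{-2}\ge4^H .$$
This gives $h_\ell=H$.

In an active phase, $4^{h_{i+1}-h_i}\le4r_i$. Therefore $M_i\le C\Lambda4^{h_i}r_i/F_i$, which implies (1) once $C_0$ is large.

An active phase also has $h_i\le H-1$, so $2^{h_i}\varepsilon\le1$. By (1), $\delta_i\le8M_i/n\le R_*/(2\ell S(t_\ell))$. Hence
$$R(s_\ell)\ge R_*-S(t_\ell)\sum_i\delta_i\ge R_*/2.\qquad∎$$

### EC.2.2. Grades

Delays are independent of rewards. We may therefore draw in advance, for every arm, an i.i.d. reward sequence whose entries are its successive exploration reports. The *grade* $G_a\in\{0,\dots,H\}$ is the number of tests this sequence passes before its first failure. An arm's rank never exceeds its grade.

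**Lemma EC.1 (Grades Track Deficits).** For $0\le h\le H$,
$$\mathbb P[G=h]\ge c2^{-h},\qquad\mathbb P[G\ge h]\le C2^{-h},\qquad\mathbb E[x\mathbf 1\{G\ge h\}]\le C4^{-h}.$$
In particular, $\mathbb E[x\mid G=h]\le C2^{-h}$.

*Proof.* The upper bounds are trivial for $h=0$. For $h\ge1$, an arm of deficit $x$ passes test $h$ with probability at most $\exp(-4^h(x-2^{-h})_+^2/2)$. Integrating against the prior gives both upper bounds.

If $x\in[\frac58 2^{-h},\frac78 2^{-h}]$, then $|x-2^{-j}|\ge2^{-j}/8$ for every $j$. So test $j$ is passed exactly when $j\le h$, except with probability at most $\exp(-m_j4^{-j}/128)\le1/(2H)$. A union bound gives $\mathbb P[G=h]\ge C_12^{-h}/8$. ∎

### EC.2.3. Exploration

Suppose an installment of phase $i$ is due at an arm's current age. The arm's *nominal request* is that installment if the arm was admitted, is available and has $G_a\ge h_i$. In every other case it is zero. Nominal requests are independent across arms and dominate the actual requests.

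In any round, by (1) and Lemma EC.1, the nominal requests of phase $i$ have expected total at most
$$\frac{S(t_i)M_i}{\varepsilon R_*}\,\mathbb P[G\ge h_i]\le\frac{C2^{h_i}\varepsilon n}{\ell}.\tag{2}$$
Replacing $\mathbb P[G\ge h_i]$ by $\mathbb E[x\mathbf 1\{G\ge h_i\}]$ bounds their expected total deficit by $C\varepsilon n/\ell$. Summing over phases, exploration contributes at most $C\varepsilon$ to the shortfall.

### EC.2.4. Exploitation

A good arm may fail to gain rank because its requests are refused or because its reports are late. We bound the probability of each.

**Refusals.** Fix an arm $a$, an active phase $i$ and a round. Let $V=\sum_{b\ne a}V_b$, where $V_b\le n/4$ is the nominal request of arm $b$ in phases $0,\dots,i$. Call the round *congested* if $V>3n/4$. If it is not congested, a phase-$i$ request by $a$ is granted.

In a congested round, $\sum_{b\ne b'}V_bV_{b'}\ge V(V-n/4)\ge3n^2/8$. By independence, Markov's inequality and (2), congestion has probability at most
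$$\tfrac83(\mathbb EV/n)^2\le C4^{h_i}\varepsilon^2.$$
Call $a$ *blocked* in phase $i$ if the installments due in congested rounds total more than $M_i/2$. This event depends only on the other arms. By Markov's inequality, its probability is at most $C4^{h_i}\varepsilon^2$.

**Late reports.** For each arm and phase, draw in advance the delays of its successive granted plays. Call the arm *slow* if, in some active phase $i$, fewer than $m_{h_{i+1}}$ of the first $\lceil M_i/2\rceil$ delays are at most $t_{i+1}-t_i$. This count has mean at least $4m_{h_{i+1}}$. By Chernoff's inequality, an arm is slow with probability at most $\sum_{h\ge1}e^{-m_h}\le1/2$.

**Lemma EC.2 (A Fallback Exists).** Let $J$ be the highest rank among the available arms in round $t$. For all large $t$ and all $1\le h\le H$, we have $\mathbb P[J<h]\le C4^h\varepsilon^2$.

*Proof.* Call an arm a *candidate* if it was admitted, is available with age at least $s_\ell$, is not slow, and has grade at least $h$. These events are independent across arms. By Lemmas 1 and EC.1, for large $t$ the mean number of candidates is $z\ge c2^{-h}/\varepsilon$.

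Suppose a candidate is not blocked in any active phase with $h_i<h$. By induction, in each such phase it receives at least $M_i/2$ plays, has enough reports at age $s_{i+1}$, and reaches rank $\min\{G_a,h_{i+1}\}$. So its rank in round $t$ is at least $h$.

Active phases have distinct values of $h_i$. The mean number of candidates blocked in one of these phases is therefore at most $Cz4^h\varepsilon^2$.

If $J<h$, then either there are at most $z/2$ candidates, or at least $z/2$ candidates are blocked. The Chernoff and Markov inequalities give
$$\mathbb P[J<h]\le e^{-z/8}+C4^h\varepsilon^2 .$$
Finally, $e^{-z/8}\le C/z^2\le C4^h\varepsilon^2$. ∎

**Proof of Theorem 1.** Condition on all grades, admission coins, lifetimes and delays. These determine every decision of the policy, and the conditional mean of $x_a$ is $\mathbb E[x_a\mid G_a]\le C2^{-G_a}$. The exploited arm has grade at least $J$. So for large $t$, exploitation contributes at most
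$$C\,\mathbb E[2^{-J}]=C\Big(2^{-H}+\sum_{h=1}^H2^{-h}\,\mathbb P[J<h]\Big)\le C(\varepsilon+2^H\varepsilon^2)\le C\varepsilon .$$
Adding the cost of exploration completes the proof. ∎

## EC.3. Proof of Theorem 2: The Lower Bound

Since $\Phi\le1$, we may assume $\mathrm{Short}(\pi)<1/4$. Take any $\varepsilon$ with $\mathrm{Short}(\pi)<\varepsilon\le1/4$. We show that $\varepsilon\ge c\Phi/\Lambda$.

### EC.3.1. Reduction to One Arm

Fix $T$ such that the expected total deficit of the plays in rounds $1,\dots,T$ is at most $\varepsilon nT$. Tag one of the first $kT$ arms uniformly at random, and let $x$ be its deficit. Regard all other arms, and the policy's own randomness, as an independent seed.

Let $u_j\le n$ be the number of plays the tagged arm would receive at age $j$ if it had not yet expired. Set $u_j=0$ after round $T$ and whenever $S(j)=0$. Expiry is unannounced, so the actual number of plays is $u_j\mathbf 1\{W\ge j\}$, with $W$ independent of $x$ and $(u_j)$. Hence $U=\sum_jS(j)u_j$ satisfies
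$$U\le nR(0),\qquad \mathbb EU=n/k,\qquad\mathbb E[xU]\le\varepsilon n/k .$$
It follows that $\mathbb E[U\mathbf 1\{x\le2\varepsilon\}]\ge n/(2k)$. So some $x_0\le2\varepsilon$ has $\mathbb E[U\mid x=x_0]\ge n/(4C_2k\varepsilon)$. Write $\mathbb P_0$ and $\mathbb E_0$ for the law and expectation given $x=x_0$.

In the run without expiry, let $N_j$ be the number of reports received before the decision at age $j$. Let $Y_j$ be the sum of their rewards, each centered by $1-x_0$. Define
$$Q_j=1+N_j+Y_j^2,\qquad B=\sum_j\frac{S(j)u_j}{Q_j}.$$

On the history at age $j$, the likelihood ratio of deficit $x_0+y$ to deficit $x_0$ is $\exp(-yY_j-y^2N_j/2)$. This is at least $1/e$ for $0\le y\le1/(2\sqrt{Q_j})$. Since $u_j$ is a function of that history,
$$\frac{\varepsilon n}k\ge C_1\int_0^{1/2}y\,\mathbb E[U\mid x=x_0+y]\,dy\ge\frac{C_1}{8e}\,\mathbb E_0B .$$
Thus, for $\eta=C\varepsilon$ with a suitable $C$,
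$$\mathbb E_0B\le\frac{\eta^2}4\,\mathbb E_0U,\qquad\mathbb E_0U\ge\frac{4n}{k\eta}.\tag{3}$$
We may assume $\eta\le\Phi/4$, since otherwise we are done. By (3) and $U\le nR(0)$, we have $\eta\ge4/K$. So $K\ge16$ and $L:=\lceil\log_2K\rceil\ge4$.

By (3), each of the events $\{B>\eta^2U\}$ and $\{U<n/(k\eta)\}$ carries at most a quarter of $\mathbb E_0U$. The range $[n/(k\eta),nR(0)]$ is covered by at most $L$ intervals of the form $[v,2v)$. Hence there is a $v$ in this range for which
$$\mathcal E=\{B\le\eta^2U,\ v\le U<2v\}$$
has probability $p:=\mathbb P_0[\mathcal E]\ge\mathbb E_0U/(4Lv)$. Setting $\beta=2\eta^2v$, we obtain
$$B\le\beta\ \text{ on }\mathcal E,\qquad\mathbb E_0B\le L\beta p,\qquad p\ge\frac1{LK}.\tag{4}$$

### EC.3.2. Limits on Luck

A *selection* $\mathcal P$ is a set of plays of the tagged arm, where the membership of each play is decided when it is made. Let $u^{\mathcal P}_i$, $N_s^{\mathcal P}$ and $Y_s^{\mathcal P}$ be the quantities above restricted to $\mathcal P$, and let
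$$\bar N^{\mathcal P}_s=\sum_{i<s}u_i^{\mathcal P}F(s-i).$$

**Lemma EC.3 (Luck Is Rare).** Fix a selection $\mathcal P$, a number $\xi\ge1$ and an age $\sigma\le\infty$. Let $\mathcal A$ be the event that some play of $\mathcal P$ is reported at an age below $\sigma$. Outside an event of probability at most $5Le^{-\xi}\,\mathbb P_0[\mathcal A]$,
$$\min\{N^{\mathcal P}_s+(Y_s^{\mathcal P})^2,\ K^2\}\le30\,\xi\,(\xi+\bar N_s^{\mathcal P})\qquad\text{for all }s<\sigma .$$

*Proof.* We drop the superscript. At each age, inspect the outstanding selected plays one at a time to see whether they report. Off $\mathcal A$ the claim is trivial. On $\mathcal A$, condition on the history at the moment the first report is found, before its reward is read.

The centered rewards of successive reports are then i.i.d. standard normal. For $0\le j\le2L$, the Gaussian maximal inequality bounds the first $2^j$ partial sums in absolute value by $\sqrt{2^{j+1}\xi}$, except with probability $2e^{-\xi}$. So, except with probability $(4L+2)e^{-\xi}$,
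$$Y_s^2\le4\xi N_s\qquad\text{whenever }N_s\le K^2 .$$

Call a report *early* if its delay $j$ has $F(j)<1/2$. Any other report received by age $s$ comes from a play at an age $i$ with $F(s-i)\ge1/2$. There are at most $2\bar N_s$ such plays.

Consider an inspection made $j$ rounds after the play, where $F(j)<1/2$. It finds a report with conditional probability $\mathbb P[\Delta=j]/\mathbb P[\Delta\ge j]\le2\,\mathbb P[\Delta=j]$. By age $s$, these probabilities sum to at most $2\bar N_s$.

Starting after the first report, let $X$ count the early reports and let $\Gamma$ sum these conditional probabilities. Then $\exp(X-(e-1)\Gamma)$ is a nonnegative supermartingale starting at 1, so it ever exceeds $e^\xi$ with probability at most $e^{-\xi}$. Outside this event,
$$N_s\le1+\xi+2e\bar N_s\le6(\xi+\bar N_s)\qquad\text{for all }s .$$

The left side of the claim is at most $5\xi N_s$, whether or not $N_s\le K^2$. Since $4L+3\le5L$, the lemma follows. ∎

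### EC.3.3. A Renewal Inequality

**Lemma EC.4 (Renewal Inequality).** There are an outcome in $\mathcal E$ and numbers $b_i\ge0$, with $b_i=0$ whenever $S(i)=0$, such that $\sum_iS(i)b_i\le C\Lambda\beta$ and
$$\min\{Q_s,K^2\}\le C\Lambda^2+\sum_{i<s}b_iQ_iF(s-i)\qquad\text{for all }s.\tag{5}$$

*Proof.* List the plays in time order, and give a play at age $j$ the cost $S(j)/Q_j$. The total cost is $B$. Let $\mathcal P_0$ contain the plays whose cumulative cost, including their own, is at most $\beta/L$. Let $\mathcal P_1$ contain the rest. By (4) and Markov's inequality,
$$\mathbb P_0[\mathcal P_1\ne\emptyset]\le L^2p.$$

Let $s^\circ$ be the least age for which some $i^\circ<s^\circ$ with $S(i^\circ)>0$ satisfies
$$\frac{F(s^\circ-i^\circ)}{S(i^\circ)}>\frac{L^2}{\beta}.$$
If there is none, put $s^\circ=\infty$ and omit the terms involving $i^\circ$ below.

The arm's first report comes from a play at an age $i$ with $N_i=0$, and hence $Q_i=1$. So for every $s<s^\circ$,
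$$\mathbb P_0[N_s\ge1]\le\mathbb E_0\sum_{i<s}u_i\mathbf 1\{N_i=0\}F(s-i)\le\frac{L^2}\beta\,\mathbb E_0B\le L^3p .$$

We now apply Lemma EC.3 three times.

| Selection | $\sigma$ | Bound on $\mathbb P_0[\mathcal A]$ | $\xi$ |
|---|---|---|---|
| All plays | $s^\circ$ | $L^3p$ | $\log(20L^4)\le C\Lambda$ |
| $\mathcal P_1$ | $\infty$ | $L^2p$ | $\log(20L^4)\le C\Lambda$ |
| $\mathcal P_0$ | $\infty$ | $1\le LKp$ | $\log(20L^2K)\le CL$ |

Each exceptional event has probability at most $p/4$. So some outcome in $\mathcal E$ avoids all three, and we fix it.

For $s<s^\circ$, the first row gives
$$\min\{Q_s,K^2\}\le C\Lambda^2+C\Lambda\big(\bar N_s^{\mathcal P_0}+\bar N_s^{\mathcal P_1}\big).$$
For $s\ge s^\circ$, the other two rows and the inequality $Y_s^2\le2(Y_s^{\mathcal P_0})^2+2(Y_s^{\mathcal P_1})^2$ give
$$\min\{Q_s,K^2\}\le CL^2+CL\bar N_s^{\mathcal P_0}+C\Lambda\bar N_s^{\mathcal P_1}.$$
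For these $s$ we also have $L^2\le\beta\,Q_{i^\circ}F(s-i^\circ)/S(i^\circ)$. Since $\Lambda\le L$, inequality (5) holds in both ranges with
$$b_i=C\Big(\frac{Lu_i^{\mathcal P_0}+\Lambda u_i^{\mathcal P_1}}{Q_i}+\frac{\beta}{S(i^\circ)}\mathbf 1\{i=i^\circ\}\Big).$$
Finally, $\sum_iS(i)b_i\le C(L\cdot\beta/L+\Lambda B+\beta)\le C\Lambda\beta$ by (4). ∎

### EC.3.4. Expanding the Inequality

**Proof of Theorem 2.** Take the outcome given by Lemma EC.4. Let $q=1/(2\eta^2)$, so that $q\le K^2$. Let $\tau$ be the first age with $Q_\tau\ge q$. On $\mathcal E$,
$$\sum_{j<\tau}S(j)u_j\le qB\le U/2 .$$
So $\tau$ is finite, and $nR(\tau)\ge U/2\ge v/2$. Therefore
$$\beta\le4\eta^2nR(\tau),\qquad\frac1{kR(\tau)}\le2\eta<\Phi .\tag{6}$$

By the second part of (6) and the definition of $\Phi$, every schedule ending at $t_\ell=\tau$ has $\Psi(\mathbf t)\ge\Phi$. Equivalently,
$$\prod_{i<\ell}\frac{F(t_{i+1}-t_i)}{S(t_i)}\le\frac1{\Phi^2}\Big(\frac{\ell}{\Phi^2nR(\tau)}\Big)^{\ell}.\tag{7}$$
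This also holds trivially if some $F(t_{i+1}-t_i)$ is zero.

For $i<\tau$ we have $Q_i<K^2$, so we can substitute (5) into itself repeatedly. This gives
$$q\le C\Lambda^2\sum_{\ell\ge0}\ \sum_{t_0<\dots<t_\ell=\tau}\ \prod_{i<\ell}b_{t_i}F(t_{i+1}-t_i).$$
For each $\ell$,
$$\sum_{t_0<\dots<t_{\ell-1}}\ \prod_{i<\ell}S(t_i)b_{t_i}\le\frac{(C\Lambda\beta)^\ell}{\ell!}.$$
Combining these two displays with (6), (7) and $\ell^\ell/\ell!\le e^\ell$, we get
$$\frac1{2\eta^2}\le\frac{C\Lambda^2}{\Phi^2}\sum_{\ell\ge0}\Big(\frac{C\Lambda\eta^2}{\Phi^2}\Big)^{\ell}.$$
If $\eta\le c\Phi/\Lambda$ for a small enough $c$, the series is at most 2 and this inequality fails. Hence $\eta>c\Phi/\Lambda$. Since $\eta=C\varepsilon$, the theorem follows on letting $\varepsilon\downarrow\mathrm{Short}(\pi)$. ∎

## EC.4. Proofs of Corollaries 1–4

Write $m=\ell+1$. For fixed $a>0$ and all $X\ge e$,
$$\Big(\frac{\ell^a}X\Big)^{\frac{\ell}{2\ell+2}}\asymp\Big(\frac{m^aX^{1/m}}X\Big)^{1/2}\gtrsim\Big(\frac{(\log X)^a}{X}\Big)^{1/2}.\tag{8}$$
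The last step uses $X^{1/m}\ge(\log X/(am))^a$. It is tight up to constants when $m\asymp\log X$.

In Corollaries 1–3, each $F(t_{i+1}-t_i)$ lies in $[F(d),1]$. These factors therefore change $\Psi$ by at most a constant factor.

**Proof of Corollary 1.** There are finitely many schedules, and the largest possible $\ell$ is $\lfloor\bar w/d\rfloor$. Each schedule has $R(t_\ell)\asymp1$ and $\Psi\asymp n^{-\ell/(2\ell+2)}$. ∎

**Proof of Corollary 2.** Here $R(j)\asymp S(j)$. Every schedule has $t_\ell-t_i\ge d(\ell-i)$, so
$$\prod_{i<\ell}\frac{S(t_i)}{S(t_\ell)}\ge e^{\lambda d\ell(\ell+1)/2},$$
with equality for $t_i=di$. By (8), the smallest $\Psi$ with $\ell$ phases is of order
$$\sqrt{\frac mn}\,\exp\Big(\frac{\log n}{2m}+\frac{\lambda dm}4\Big).$$

The exponent is minimized at $m^*=\sqrt{2\log n/(\lambda d)}$, where it equals $\sqrt{\lambda d\log n/2}$. Rounding $m^*$ up changes it by $O(1)$. For $m\ge m^*/2$, the factor $\sqrt m$ is at least of order $(\log n)^{1/4}$. For $m<m^*/2$, the exponent is at least $5/4$ times its minimum, which outweighs this factor. So $\min\Psi$ has the stated order. The schedule $t_i=di$ with $m=\lceil m^*\rceil$ has $1/(kR(t_\ell))=n^{-\rho+o(1)}$, which is negligible.

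Now suppose lifetimes are announced, and let $w_0=\lfloor(\rho-\frac12)(\log n)/\lambda\rfloor$. On average, at least $\sqrt n$ arrivals per round have $W\ge w_0$. Admit only such arms, discard them after age $w_0$, and run Algorithm 1 as designed for $W\equiv w_0$ and $\lfloor\sqrt n\rfloor$ arrivals. The proof in EC.2 uses the admissions only through their independence and their mean number per round. We can match this number by thinning, so the bound of Theorem 1 applies.

In that instance, the schedule $t_i=di$ with $\ell=\lfloor w_0/(2d)\rfloor$ has $R(t_\ell)\ge\ell\asymp\log n$. Its rollout value is therefore $O(n^{-1/2})$. ∎

**Proof of Corollary 3.** Let $\tau=1+t_\ell$. Then $R(t_\ell)\asymp\tau^{1-\alpha}$ and $S(t_i)/R(t_\ell)\gtrsim1/\tau$. Applying (8) with $X=n\tau$ gives
$$\Phi\gtrsim\min_{\tau\ge1}\ \max\Big\{\frac{\tau^{\alpha-1}}k,\ \sqrt{\frac{\log n}{n\tau}}\Big\}.$$
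The two terms balance at $\tau^*=(k^2\log n/n)^{1/(2\alpha-1)}$, which gives the stated value.

Since $\tau^*$ grows polynomially in $n$, the schedule $t_i=\lceil\tau^*\rceil+di$ with $\ell=\lceil\log n\rceil$ has all $t_i\asymp\tau^*$ and $m\asymp\log(n\tau^*)$. It therefore attains the bound up to a constant. ∎

**Proof of Corollary 4.** Let $y_i=(t_{i+1}-t_i)/w$. Every schedule has $\sum_iy_i\le1$, $S(t_i)=1$ and $nR(t_\ell)\le2\nu$.

(i) The AM–GM inequality gives $\prod_iy_i\le\ell^{-\ell}$. So $\Psi\gtrsim(\ell^{1+\gamma}/\nu)^{\ell/(2\ell+2)}$, and (8) gives the lower bound. It is attained up to a constant by $\ell=\lceil\log\nu\rceil$ and $t_i=i\lfloor w/(2\ell)\rfloor$.

(ii) Fix $\zeta\in(0,1)$. Then $F_0(y)\lesssim e^{-(1-\zeta)\theta/y}$ on $(0,1]$, and $\sum_i1/y_i\ge\ell^2$. Hence
$$\Psi\gtrsim\nu^{-1/2}\exp\Big(\frac{\log\nu}{2m}+\frac{(1-\zeta)\theta m}2\Big)\ge\nu^{-1/2}\exp\sqrt{(1-\zeta)\theta\log\nu}.$$
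Conversely, take $\ell=\lceil\sqrt{(\log\nu)/\theta}\rceil$ and $t_i=i\lfloor(1-\zeta)w/\ell\rfloor$. Then $nR(t_\ell)\ge\zeta\nu$, and
$$\log(\sqrt\nu\,\Psi)\le\frac{1+o(1)}{1-\zeta}\sqrt{\theta\log\nu}.$$
Letting $\zeta\to0$ gives the stated rate.

For the schedules used in both parts, $1/(kR(t_\ell))=O(1/K)$, and $1/K=o(\Phi/\Lambda)$. So neither the volume term in $\Phi$ nor the additive term in Theorem 3 affects the result. ∎
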